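# A universal bound on the benefit of time variation in long-horizon $H_2$ model reduction of stable linear time-invariant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what a reduced-order model can gain, in the finite horizon $H_2$ error norm, by being time-varying. For every stable continuous-time linear time-invariant (LTI) system, the optimal error of LTI models of order $r$ is within an absolute constant factor of the optimal error of linear time-varying (LTV) models of the same order. This holds whenever the horizon is at least four times the time the Gramians need to reach half of their limits. The constant depends neither on $r$ nor on the system. For stable state-space symmetric systems, time variation gains nothing in the long-horizon limit. In the limit of slow variation, both results extend to frozen-time reduction of LTV systems with stable frozen dynamics. Finally, for smooth single-input single-output systems satisfying a rank condition, the optimal errors are found to leading order as the horizon shrinks. They show that some condition on the horizon is necessary.

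## 1 Introduction

Reduced-order models (ROMs) replace large linear models in simulation and controller design. A ROM may have time-varying coefficients even when the original model does not, and it can then use its few states in ways that no LTI model can. It may sample and hold a signal, demodulate an oscillation, or assign one state to different modes at different times. Such a ROM is also much more expensive to compute and store. It is therefore important to know how much accuracy this freedom can buy.

For LTI systems, $H_2$ optimal model order reduction is usually approached through first-order optimality conditions, on an infinite [13] or a limited [12] time interval. Lower bounds on the error of LTI approximants are obtained in [2,3]. These works do not consider time-varying ROMs.

For LTV systems, balanced truncation is studied in [20,23], and an $H_2$ framework for periodic systems is given in [16]. The finite horizon $H_2$ problem is treated in discrete time by Melchior, Van Dooren and Gallivan [17], who relate their solution to that of the LTI problem. Das, Krishnaswamy and Majhi [6] introduce the continuous-time error norm and derive optimality conditions and an iterative scheme. They point out [6, Remark 8] that the conditions change form when the ROM is allowed to vary in time. First-order conditions, however, do not show how the two optimal errors compare.

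The corresponding question in optimal control has a classical answer. In several disturbance rejection problems for LTI plants, time-varying controllers are no better than time-invariant ones [9,21]. One proof averages over time shifts. That proof is unavailable in model reduction, because an average of models of order $r$ need not have order $r$. We know of no earlier comparison of the optimal $H_2$ errors at equal order with a constant independent of the order.

This paper proves such a comparison. Let $J_r(t_f)$ be the optimal squared error of LTV models of order $r$ on $[0,t_f]$. Let $e_r(G)$ be the classical optimal $H_2$ error of LTI models of order $r$ for a transfer function $G$. The contributions are the following.

1. For every stable LTI system, with any number of inputs and outputs, and every $r$,
$$J_r(t_f)\le t_f\,e_r(G)^2\le 8\cdot1150^2\,J_r(t_f)\qquad\text{for }t_f\ge4t_{1/2}.$$
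Here $t_{1/2}$ is the time at which both Gramians reach half of their limits (Theorem 12). The competing LTV models may be unstable and may vary arbitrarily fast.
2. For stable state-space symmetric LTI systems, $J_r(t_f)/t_f\to e_r(G)^2$ as $t_f\to\infty$ (Theorem 13).
3. For LTV systems with stable frozen dynamics, in the limit of slow variation, reducing the frozen systems is optimal up to a factor $1150$. In the symmetric case it is asymptotically optimal (Theorem 14).
4. For smooth single-input single-output (SISO) LTV systems satisfying a rank condition, the limit of $J_r(t_f)/t_f^{4r+2}$ as $t_f\to0$ is found exactly. For generic SISO LTI systems of order greater than $r$, time variation then divides the squared error by a universal number $\rho_r\sim\sqrt{2r/\pi}$ (Theorem 15).

The first item is the main result. Its constant is large and has not been optimized; the point is that it does not grow with $r$. The key step is a dimension-free bound on the number of large eigenvalues of the solution of a differential Lyapunov equation (Theorem 9).

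Section 2 defines the errors and collects the classical tools. Section 3 proves the results. Section 4 works out two examples, and Section 5 concludes.

*Notations: Coefficient matrices are real, and $\preceq$ is the semidefinite order. For symmetric $M$, $n_+(M)$ is the number of positive eigenvalues. For symmetric $n\times n$ matrices $E$ and $R\succ0$, we write $N(E,R):=n-n_+(R-E)$. This is the number of eigenvalues of $R^{-1}E$ in $[1,\infty)$, and also the largest dimension of a subspace on which the form $E-R$ is nonnegative. The mean of a periodic function $f$ is $\overline f$. Multiplication by the indicator of a set $I$ is $\mathbf 1_I$. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius, Hilbert–Schmidt and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{S_2}$ and $\|\cdot\|_{S_1}$.*

## 2 Preliminaries

This section states the two reduction problems and gives a matrix condition that bounds the LTI error.

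### 2.1 The optimal errors

Consider a system $\Sigma$ of order $n$ and a ROM $\Sigma_r$ of order $r\ge1$, with continuous coefficients on $[0,t_f]$:
$$\dot x=A(t)x+B(t)u,\quad y=C(t)x;\qquad \dot x_r=A_r(t)x_r+B_r(t)u,\quad y_r=C_r(t)x_r .$$
Let $\phi,\phi_r$ be the state transition matrices. The impulse responses are $h(t,s)=C(t)\phi(t,s)B(s)$ and $h_r(t,s)=C_r(t)\phi_r(t,s)B_r(s)$. The finite horizon $H_2$ error norm of [6] is given by
$$\|\Sigma-\Sigma_r\|^2=\int_0^{t_f}\!\!\int_0^t\|h(t,s)-h_r(t,s)\|_F^2\,ds\,dt .$$
Let $X$, $P_r$ and $Q_r$ solve
$$\begin{aligned}\dot X&=AX+XA_r^T+BB_r^T,&X(0)&=0,\\ \dot P_r&=A_rP_r+P_rA_r^T+B_rB_r^T,&P_r(0)&=0,\\ -\dot Q_r&=A_r^TQ_r+Q_rA_r+C_r^TC_r,&Q_r(t_f)&=0.\end{aligned}\tag{1}$$
Expanding the square gives [6, Proposition 2]
$$\begin{aligned}\|\Sigma-\Sigma_r\|^2&=\|\Sigma\|^2-2\int_0^{t_f}\mathrm{Tr}(CXC_r^T)\,dt+\|\Sigma_r\|^2,\\ \|\Sigma_r\|^2&=\int_0^{t_f}\mathrm{Tr}(C_rP_rC_r^T)\,dt=\int_0^{t_f}\mathrm{Tr}(B_r^TQ_rB_r)\,dt .\end{aligned}\tag{2}$$
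We write $J_r(t_f)$ for the infimum of $\|\Sigma-\Sigma_r\|^2$ over all $\Sigma_r$. The infimum over ROMs with constant coefficients is $J_r^{TI}(t_f)$.

Suppose now that $\Sigma$ is LTI with $A$ Hurwitz, and let $G(s)=C(sI-A)^{-1}B$. Define $e_r(G)=\inf\|G-G_r\|_{H_2}$, taken over real, stable, strictly proper $G_r$ of McMillan degree at most $r$. For an LTI ROM the squared finite horizon error is $\int_0^{t_f}(t_f-a)\|h(a,0)-h_r(a,0)\|_F^2\,da$. Hence
$$J_r(t_f)\le J_r^{TI}(t_f)\le t_f\,e_r(G)^2 .\tag{3}$$
Restricting a ROM to two adjacent intervals shows that $J_r$ is superadditive. Therefore the limit
$$j_r(G):=\lim_{t_f\to\infty}J_r(t_f)/t_f$$
exists.

Put $\mathcal L(Z)=\int_0^\infty e^{Aa}Ze^{A^Ta}da$. The Gramians are $P=\mathcal L(BB^T)$ and $Q=\int_0^\infty e^{A^Ta}C^TCe^{Aa}da$. The same integrals over $[0,t]$ are denoted by $P[t]$ and $Q[t]$. For a minimal realization and $0<\theta<1$, let
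$$t_\theta:=\min\{t:\ P[t]\succeq\theta P,\ \ Q[t]\succeq\theta Q\}.$$
This time depends only on $G$ and $\theta$.

### 2.2 An inertia bound for the LTI error

Two classical results are used.

**Proposition 1** (inertia theorem [18]). *Let $\Theta$ be symmetric and $M\Theta+\Theta M^T\prec0$. Then $M$ has no eigenvalue on the imaginary axis, and it has exactly $n_+(\Theta)$ eigenvalues in the open left half-plane.*

**Proposition 2** (matrix Nehari theorem; see [11,19]). *Let $\Psi_0$ be the input-output operator on $L_2(\mathbb R)$ of a stable LTI system. There is a time-invariant operator $\Psi$, not necessarily causal, such that $\|\Psi\|=\|\mathbf 1_{(0,\infty)}\Psi_0\mathbf 1_{(-\infty,0)}\|$ and $\mathbf 1_{(c,\infty)}(\Psi-\Psi_0)\mathbf 1_{(-\infty,c)}=0$ for all $c$.*

The next statement is a state-space form of weighted Hankel norm approximation [1,11,15,22]. We include a short proof.

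**Proposition 3.** *Let $A$ be Hurwitz and $Z\succeq0$. If $n_+(P-\mathcal L(Z))\le r$, then $e_r(G)^2\le\mathrm{Tr}(QZ)$.*

**Proof.** Adding $\eta I$ to $Z$, with $\eta>0$, does not increase $n_+(P-\mathcal L(Z))$. So we may assume that $Z=FF^T\succ0$ and that $\Theta=P-\mathcal L(Z)$ is invertible. The matrix $\tilde A=A-Z\Theta^{-1}$ satisfies
$$\tilde A\Theta+\Theta\tilde A^T=-BB^T-FF^T\prec0.$$
By Proposition 1, $\tilde G(s)=C(sI-\tilde A)^{-1}B$ has no imaginary pole, and its stable part has degree at most $r$. Moreover,
$$G(s)-\tilde G(s)=C(sI-A)^{-1}F\,\Delta(s),\qquad \Delta(s)=F^T\Theta^{-1}(sI-\tilde A)^{-1}B .$$
Let $x=(i\omega I-\tilde A)^{-1}Bu$ and $\xi=\Theta^{-1}x$. Since $\xi^*x$ is real,
$$0=2\,\mathrm{Re}\,\xi^*(\tilde Ax+Bu)=-\|B^T\xi\|^2-\|F^T\xi\|^2+2\,\mathrm{Re}\,\xi^*Bu\le\|u\|^2-\|F^T\xi\|^2 .$$
Thus $\|\Delta(i\omega)\|\le1$, and $\|G-\tilde G\|_{L_2}^2\le\mathrm{Tr}(F^TQF)$. Taking the stable part is an orthogonal projection that fixes $G$, so it does not increase the error. ∎

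## 3 Time-varying versus time-invariant reduced-order models

In Subsections 3.1–3.3, $(A,B,C)$ is a minimal LTI realization with $A$ Hurwitz, so $P,Q\succ0$. We show that an LTV ROM yields a time-varying version of the matrix $Z$ in Proposition 3. We then remove the time dependence at bounded cost.

### 3.1 Certificates

**Definition 4.** A *certificate* is a periodic, piecewise continuous function $Z(t)\succeq0$, together with
$$E(t)=\int_{-\infty}^te^{A(t-s)}Z(s)e^{A^T(t-s)}ds ,\tag{4}$$
the unique bounded solution of $\dot E=AE+EA^T+Z$ on $\mathbb R$. Its *cost* is $\mathrm{Tr}(Q\overline Z)$. It has *order at most $r$* if $n_+(P-E(t))\le r$ for all $t$.

Averaging the differential equation gives $\overline E=\mathcal L(\overline Z)$. Hence the cost also equals $\mathrm{Tr}(C\overline EC^T)$.

**Lemma 5.** *Let $D(t)\succeq0$ solve $\dot D=\mathbf AD+D\mathbf A^T+\mathbf Z$, where $\mathbf A=\mathrm{diag}(A_1,A_2(t))$ and $\mathbf Z(t)\succeq0$. Suppose that $D_{22}\succ0$. Put $S=[\,I,\ -D_{12}D_{22}^{-1}]$ and $E=SDS^T$. Then*
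$$\dot E=A_1E+EA_1^T+S\mathbf ZS^T\qquad\text{and}\qquad \mathrm{diag}(E,0)\preceq D .$$

**Proof.** We have $SD=[\,E,\ 0\,]$, and the first block of $\dot S$ is zero. Hence $\dot SDS^T=0$ and $S\mathbf ADS^T=A_1E$, which gives the equation. Also, $D-\mathrm{diag}(E,0)=[D_{21},D_{22}]^TD_{22}^{-1}[D_{21},D_{22}]\succeq0$. ∎

**Lemma 6.** *Let $\ell=t_f-2t_\theta>0$ and $\varepsilon>0$. There is a certificate of order at most $r$ and cost at most $(J_r(t_f)+\varepsilon)/(\theta^2\ell)$.*

**Proof.** Choose $\Sigma_r$ with squared error below $J_r(t_f)+\varepsilon$. Apply Lemma 5 with
$$\mathbf A=\mathrm{diag}(A,A_r),\qquad\mathbf Z=\begin{bmatrix}B\\B_r\end{bmatrix}\begin{bmatrix}B\\B_r\end{bmatrix}^T,\qquad D(0)=\mathrm{diag}(0,\eta I),\quad\eta>0.$$
The Schur complement is $\hat E(t)=P[t]-XD_{22}^{-1}X^T$. It solves $\dot{\hat E}=A\hat E+\hat EA^T+\hat Z$ with $\hat E(0)=0$ and a continuous $\hat Z\succeq0$. By Lemma 5 and (2), for small $\eta$,
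$$\int_0^{t_f}\mathrm{Tr}(C\hat EC^T)\,dt\le\int_0^{t_f}\mathrm{Tr}\big([C,-C_r]D[C,-C_r]^T\big)dt\le J_r(t_f)+\varepsilon .$$
The left side equals $\int_0^{t_f}\mathrm{Tr}(Q[t_f-s]\hat Z(s))\,ds$, which is at least $\theta\int_0^{t_f-t_\theta}\mathrm{Tr}(Q\hat Z)\,ds$.

Set $\hat Z$ to zero outside $[0,t_f-t_\theta]$, and define $Z(t)=\theta^{-1}\sum_{k\in\mathbb Z}\hat Z(t-k\ell)$. This certificate satisfies the cost bound. On the full period $[t_\theta,t_f-t_\theta]$,
$$E(t)\succeq\theta^{-1}\hat E(t)\succeq P-\theta^{-1}XD_{22}^{-1}X^T .$$
The last term has rank at most $r$, so $n_+(P-E(t))\le r$. ∎

**Remark 7.** Plain averaging gives a bound that grows with $r$. Take coordinates with $P=I$, and a certificate of order at most $r$ and cost $c$. The compression of $E(t)$ to any subspace of dimension $r+1$ has trace at least one, and the same then holds for $\overline E$. So at most $r$ eigenvalues of $\overline E$ are below $1/(r+1)$. Proposition 3, applied to $(r+1)\overline Z$, gives $e_r(G)^2\le(r+1)c$.

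To remove the factor $r+1$, we use the fact that $E(t)$ has large eigenvalues at each instant, even if $\overline E$ does not.

### 3.2 An eigenvalue counting inequality

In this subsection, $R\succ0$ and $\kappa>0$ satisfy
$$AR+RA^T\preceq0,\qquad \mathcal L(Z)\preceq\kappa\,\mathrm{Tr}(QZ)\,R\quad\text{for all constant }Z\succeq0 .\tag{5}$$
Thus a constant source must cost at least $1/\kappa$ to produce one large eigenvalue. We show that, up to an absolute factor, a time-varying source pays this price for each large eigenvalue.

The second condition in (5) is a weak admissibility condition. A bound on $\mathrm{Tr}(R^{-1}\mathcal L(Z))$ would correspond to admissibility, which in general is strictly stronger [14]. We therefore count eigenvalues directly.

**Lemma 8.** *Under (5), $\|R^{-1/2}e^{A\tau}Q^{-1/2}\|^2\le6\kappa/\tau$ for all $\tau>0$.*

**Proof.** Take coordinates with $R=I$. For a complex vector $f$,
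$$\mathcal L(ff^*)\preceq\mathcal L(2\,\mathrm{Re}\,ff^*)\preceq2\kappa(f^*Qf)I.$$
Hence, for every scalar $\psi\in L_2(0,\infty)$,
$$\Big\|\int_0^\infty\psi(t)e^{At}f\,dt\Big\|^2\le2\kappa\,\|\psi\|_{L_2}^2\,f^*Qf .$$
Let $\chi$ be the indicator of $[0,\tau/2]$, and fix a vector $x$. Take $\psi(t)=\chi(t)e^{-i\omega t}$ and $f=\int\chi(t)e^{-i\omega t}e^{At}x\,dt$. The vector on the left is then the Fourier transform of $(\chi*\chi)(t)e^{At}x$. Integration over $\omega$ gives
$$\int_0^\tau(\chi*\chi)(t)^2\|e^{At}x\|^2dt\le\kappa\tau\int_0^{\tau/2}\|Q^{1/2}e^{At}x\|^2dt .$$
Both norms are nonincreasing in $t$, and $\int(\chi*\chi)^2=\tau^3/12$. Thus $\frac{\tau^3}{12}\|e^{A\tau}x\|^2\le\frac{\kappa\tau^2}{2}x^TQx$. ∎

**Theorem 9.** *Under (5), every certificate satisfies*
$$\overline{N(E,R)}\le1350\,\kappa\,\mathrm{Tr}(Q\overline Z).$$

The proof splits Hankel operators into time scales, as in Peller's theory [19]. It balances two operator norms across the scales, in the spirit of Cwikel [5].

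**Proof.** Take coordinates with $R=I$, and put $\hat Q=6\kappa Q$. We first consider a compactly supported, piecewise continuous $Z\succeq0$, with $E$ given by (4), and prove
$$\mathcal N:=\int_{\mathbb R}N(E(t),I)\,dt\le225\int_{\mathbb R}\mathrm{Tr}(\hat QZ(t))\,dt .\tag{6}$$
The integrand on the left vanishes outside a bounded interval, so $\mathcal N<\infty$.

*Step 1: a factorization.* Choose square matrices $H$ and $L$ with
$$H^TH=-A-A^T,\qquad LL^T=-A\hat Q^{-1}-\hat Q^{-1}A^T.$$
Both right sides are positive semidefinite. The map $x\mapsto He^{Aa}x$ is an isometry into $L_2(0,\infty)$, and $\mathcal L(LL^T)=\hat Q^{-1}$.

On $L_2(\mathbb R;\mathbb C^n)$, let $\Phi$ be causal convolution with $He^{Aa}L$. Let $U$ be the integral operator with kernel
$$U(\sigma,s)=L^Te^{A^T(s-\sigma)}\hat QZ(s)^{1/2}\quad\text{for }\sigma<s,$$
and zero otherwise. Then $\|U\|_{S_2}^2=\int\mathrm{Tr}(\hat QZ)\,dt$. For every $c$, $U$ maps functions supported in $(-\infty,c)$ to functions supported there.

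For $\rho>s$, the kernel of $\Phi U$ at $(\rho,s)$ is $He^{A(\rho-s)}Z(s)^{1/2}$. Hence the nonzero squared singular values of
$$\Gamma_t=\mathbf 1_{(t,\infty)}\,\Phi U\,\mathbf 1_{(-\infty,t)}$$
are the nonzero eigenvalues of $E(t)$.

Obtain $Y_t$ from $\Gamma_t$ by replacing the singular values in $[1,\infty)$ by one and the others by zero. This operator depends measurably on $t$. It satisfies $\|Y_t\|\le1$ and $\int\|Y_t\|_{S_1}dt=\mathcal N$, and
$$\mathcal N\le\int\mathrm{Tr}(Y_t^*\Phi U)\,dt .\tag{7}$$

*Step 2: time scales.* The system with impulse response $He^{A(\tau+a)}L$ has Hankel norm $\|e^{A\tau}\hat Q^{-1/2}\|$. By Lemma 8, this is at most $\tau^{-1/2}$. Apply Proposition 2 with $\tau=16^k$, $k\in\mathbb Z$, and compose the result with a delay of $\tau$. This gives operators $\Phi_k$ with
$$\|\Phi_k\|\le4^{-k},\qquad\mathbf 1_{(c+16^k,\infty)}(\Phi_k-\Phi)\mathbf 1_{(-\infty,c)}=0\quad\text{for all }c.\tag{8}$$
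For $i,j\in\mathbb Z$, let $I_i^\pm(t)=t\pm[16^i,16^{i+1})$, and define
$$Y_t^{ij}=\mathbf 1_{I_i^+(t)}Y_t\mathbf 1_{I_j^-(t)},\qquad Y^{ij}=\int Y_t^{ij}\,dt,\qquad K^{ij}=\Phi_{\max(i,j)}^*Y^{ij}.$$
Use (8) with $c=t-16^j$, together with the support property of $U$. It shows that $\Phi$ may be replaced by $\Phi_{\max(i,j)}$ in $\mathbf 1_{I_i^+(t)}\Phi U\mathbf 1_{I_j^-(t)}$. Therefore (7) and dominated convergence give
$$\mathcal N\le\|U\|_{S_2}\ \sup_m\Big\|\sum_{|i|,|j|\le m}K^{ij}\Big\|_{S_2}.\tag{9}$$

*Step 3: almost orthogonality.* By the Cauchy–Schwarz inequality,
$$|\langle Y^{ij}f,g\rangle|\le\int\|\mathbf 1_{I_j^-(t)}f\|\,\|\mathbf 1_{I_i^+(t)}g\|\,dt\le15\cdot4^{i+j}\|f\|\|g\| .$$
With $y_{ij}=\int\|Y_t^{ij}\|_{S_1}dt$, we obtain
$$\|K^{ij}\|\le15\cdot4^{\min(i,j)},\qquad\|K^{ij}\|_{S_1}\le4^{-\max(i,j)}y_{ij}.\tag{10}$$

Fix $l\in\mathbb Z$. The blocks $Y_t^{j+l,j}$, $j\in\mathbb Z$, have disjoint row supports and disjoint column supports, so their trace norms add. Any finite sum of them is the average, over independent signs $\epsilon_j$, of
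$$\Big(\sum_j\epsilon_j\mathbf 1_{I_{j+l}^+(t)}\Big)Y_t\Big(\sum_j\epsilon_j\mathbf 1_{I_j^-(t)}\Big).$$
Its trace norm is thus at most $\|Y_t\|_{S_1}$. Hence $\sum_jy_{j+l,j}\le\mathcal N$.

For $j\ge j'$, use the trace norm bound in (10) at $j$ and the operator norm bound at $j'$:
$$\big|\mathrm{Tr}\big((K^{j+l,j})^*K^{j'+l,j'}\big)\big|\le15\cdot4^{-|l|}\,4^{-(j-j')}\,y_{j+l,j}.$$
Consequently, for any finite set of indices $j$,
$$\Big\|\sum_jK^{j+l,j}\Big\|_{S_2}^2\le15\cdot4^{-|l|}\Big(1+\frac23\Big)\mathcal N=25\cdot4^{-|l|}\mathcal N .$$
Take square roots and sum over $l$. The supremum in (9) is then at most $15\sqrt{\mathcal N}$, which proves (6).

*Step 4: periodic sources.* Let $Z$ be periodic and $0<\lambda<1$. The source $\lambda^{-1}\mathbf 1_{[0,m]}Z$ has the solution
$$E_m(t)=\lambda^{-1}\big(E(t)-e^{At}E(0)e^{A^Tt}\big),\qquad 0\le t\le m.$$
There is a $t_1$, independent of $m$, beyond which $e^{At}E(0)e^{A^Tt}\preceq(1-\lambda)I$. So $N(E_m(t),I)\ge N(E(t),I)$ on $[t_1,m]$. Apply (6), divide by $m$, and let $m\to\infty$ and then $\lambda\to1$. Since $225\cdot6=1350$, the theorem follows. ∎

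### 3.3 The comparison theorem

We first treat certificates that, on average, have more large eigenvalues than there are states to remove. The proof uses the exchange argument for determinants from optimal experimental design [8].

**Lemma 10.** *Let $d=n-r\ge1$. If a certificate of cost $c$ satisfies $\overline{N(E,P)}\ge3d/2$, then $e_r(G)\le180\sqrt c$.*

**Proof.** Fix $\gamma>16200\,c/d$, and consider the compact set
$$\mathcal V=\{v\in\mathbb R^n:\ vv^T\preceq\mathcal L(Z)\text{ for some }Z\succeq0\text{ with }\mathrm{Tr}(QZ)\le\gamma\}.$$
Choose $v_1,\dots,v_{2d}\in\mathcal V$ to maximize the determinant of $M=P+\sum_iv_iv_i^T$. Let $Z_*$ be the sum of the corresponding matrices $Z$. Then
$$\mathrm{Tr}(QZ_*)\le2d\gamma,\qquad R:=P+\mathcal L(Z_*)\succeq M.$$
We claim that $N(\mathcal L(Z_*),P)\ge d$. Proposition 3 then gives $e_r(G)^2\le2d\gamma$, and letting $\gamma\downarrow16200\,c/d$ proves the lemma.

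Suppose the claim is false. Then $P^{-1}\sum_iv_iv_i^T$ has at most $2d$ nonzero eigenvalues $\lambda_k$, and fewer than $d$ of them are at least one. So
$$\sum_{i=1}^{2d}v_i^TM^{-1}v_i=\sum_k\frac{\lambda_k}{1+\lambda_k}\le\frac{3d}2 .$$
Some index $i$ thus has $v_i^TM^{-1}v_i\le3/4$. With $M_i=M-v_iv_i^T$, this means $v_i^TM_i^{-1}v_i\le3$.

Since $\det(M_i+vv^T)=(1+v^TM_i^{-1}v)\det M_i$, maximality gives $v^TM_i^{-1}v\le3$ for all $v\in\mathcal V$. Therefore $vv^T\preceq3R$ on $\mathcal V$.

Let $Z\succeq0$ with $\mathrm{Tr}(QZ)\le\gamma$, and let $w^T\mathcal L(Z)w>0$. The vector $v=\mathcal L(Z)w/(w^T\mathcal L(Z)w)^{1/2}$ lies in $\mathcal V$. Hence $w^T\mathcal L(Z)w=(w^Tv)^2\le3w^TRw$. Also, $AR+RA^T=-BB^T-Z_*\preceq0$. So (5) holds with $\kappa=3/\gamma$.

By our supposition, the form $2P-R$ is nonnegative on a subspace of codimension less than $d$. It follows that $N(2E(t),R)\ge N(E(t),P)-d$. Theorem 9, applied to twice the given certificate, yields
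$$\frac d2\le1350\cdot\frac3\gamma\cdot2c .$$
This contradicts the choice of $\gamma$. ∎

A certificate of order at most $r$ need not have this surplus. The next proof first removes the states that the mean certificate can remove. On the remaining directions, two time shifts of the certificate overlap little, and their sum creates the surplus.

**Theorem 11.** *If there is a certificate of order at most $r$ and cost $c$, then $e_r(G)\le1150\sqrt c$.*

**Proof.** Take coordinates with $P=I$.

*Step 1: an intermediate LTI model.* Let $\mathcal W$ be the spectral subspace of $\overline E$ for the eigenvalues below $1/8$. Write $\Pi_{\mathcal W}$ for its orthogonal projector and $r+d$ for its dimension. Proposition 3 applies to $8\overline Z$. So for any $\varepsilon>0$ there is a stable $G_1$ of degree $r+d_1\le r+d$ with
$$\|G-G_1\|_{H_2}^2\le8c+\varepsilon .\tag{11}$$
If $d_1\le0$, then $e_r(G)^2\le8c+\varepsilon$, which suffices. Assume from now on that $1\le d_1\le d$.

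*Step 2: two shifts.* Let $\Pi(t)$ be the orthogonal projector onto the intersection of $\mathcal W$ with the spectral subspace of $E(t)$ for $[1,\infty)$. It is periodic and measurable, its rank is at least $d$, and $\Pi(t)\preceq E(t)$. Hence
$$\overline\Pi\preceq\Pi_{\mathcal W}\overline E\,\Pi_{\mathcal W}\preceq I/8,\qquad\mathrm{Tr}\,\overline\Pi\ge d.$$
The mean of $\mathrm{Tr}(\Pi(t)\Pi(t+\tau))$ over both $t$ and $\tau$ is $\mathrm{Tr}(\overline\Pi^{\,2})\le\frac18\mathrm{Tr}\,\overline\Pi$. Fix a $\tau$ for which the mean over $t$ is at most $\frac18\mathrm{Tr}\,\overline\Pi$.

Consider any two orthogonal projectors $\Pi=VV^T$ and $\Pi'=V'V'^T$, where $V,V'$ have orthonormal columns. The nonzero eigenvalues of $\Pi+\Pi'$ are those of $[V,V']^T[V,V']$. The eigenvalues of the latter that lie below one have the form $1-s_k$, where the $s_k$ are singular values of $V^TV'$. Since $\sum s_k^2=\mathrm{Tr}(\Pi\Pi')$,
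$$N(2\Pi+2\Pi',I)\ge\mathrm{Tr}\,\Pi+\mathrm{Tr}\,\Pi'-4\,\mathrm{Tr}(\Pi\Pi').$$

Now form the certificate $\tilde Z(t)=2Z(t)+2Z(t+\tau)+8\overline Z$. Its cost is $12c$, and
$$\tilde E(t)\succeq2\Pi(t)+2\Pi(t+\tau)+(I-\Pi_{\mathcal W}).$$
The first two terms act on $\mathcal W$, and the last is the identity on $\mathcal W^\perp$. Therefore
$$\overline{n_+(P-\tilde E)}\le r+d-\tfrac32\mathrm{Tr}\,\overline\Pi\le r-d/2 .\tag{12}$$

*Step 3: transfer to $G_1$.* Let $(A_1,B_1,C_1)$ be a minimal realization of $G_1$, with reachability Gramian $P_1$. Let $\mathbf P$ be the reachability Gramian of $\mathbf A=\mathrm{diag}(A_1,A)$ with input matrix $[B_1^T,-B^T]^T$. The periodic function
$$D(t)=2\mathbf P+2\,\mathrm{diag}(0,\tilde E(t))$$
satisfies the hypotheses of Lemma 5. Its Schur complement $E_1=SDS^T$ therefore defines a certificate for $G_1$. By Lemma 5 and (11), its cost is at most
$$\mathrm{Tr}\big([C_1,C]\,\overline D\,[C_1,C]^T\big)=2\|G-G_1\|_{H_2}^2+24c\le40c+2\varepsilon .$$
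The diagonal blocks of $\mathbf P$ are $P_1$ and $P$, so
$$2\mathbf P+2\,\mathrm{diag}(0,P)-\mathrm{diag}(P_1,0)=\mathrm{diag}(I,2I)\,\mathbf P\,\mathrm{diag}(I,2I)\succeq0 .$$
This gives $\mathrm{diag}(P_1,0)-D\preceq2\,\mathrm{diag}(0,P-\tilde E)$. Multiplying by $S$ on the left and $S^T$ on the right shows that $n_+(P_1-E_1)\le n_+(P-\tilde E)$. By (12),
$$\overline{N(E_1,P_1)}\ge d_1+d/2\ge3d_1/2 .$$
Lemma 10 yields $e_r(G_1)\le180\sqrt{40c+2\varepsilon}$. Combine this with (11) by the triangle inequality, and let $\varepsilon\to0$. Since $\sqrt8+180\sqrt{40}<1150$, the proof is complete. ∎

**Theorem 12** (main result). *Let $\Sigma$ be a stable LTI system, let $r\ge1$, and put $K_r=\min\{r+1,\,1150^2\}$. For $0<\theta<1$ and $t_f>2t_\theta$,*
$$\theta^2(t_f-2t_\theta)\,e_r(G)^2\le K_r\,J_r(t_f).$$
*In particular, for $t_f\ge4t_{1/2}$,*
$$J_r(t_f)\le J_r^{TI}(t_f)\le t_f\,e_r(G)^2\le8K_r\,J_r(t_f).$$
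*In the long-horizon limit, $j_r(G)\le e_r(G)^2\le K_r\,j_r(G)$.*

**Proof.** Apply Theorem 11 and Remark 7 to the certificate of Lemma 6, and let $\varepsilon\to0$. This gives the first inequality. The second statement follows from (3) with $\theta=1/2$. For the last, divide by $t_f$, and let $t_f\to\infty$ and then $\theta\to1$. ∎

The required horizon does not depend on $r$ or on how small the optimal error is.

### 3.4 State-space symmetric systems

A system is *stable state-space symmetric*, or a relaxation system [24], if $A=A^T\prec0$ and $C=B^T$. Diffusion models with collocated inputs and outputs are of this kind. Let $e_r^{\rm sym}(G)\ge e_r(G)$ be the optimal $H_2$ error over LTI ROMs of order $r$ with this structure.

For these systems the long-horizon constant is one. The proof averages a ROM with its adjoint in balanced coordinates, an idea suggested by reflection positivity in statistical mechanics [10].

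**Theorem 13.** *Let $A(t)=A(t)^T\prec0$ and $C(t)=B(t)^T$ on $[0,t_f]$. Let $G_t$ be the transfer function of the system frozen at time $t$. Then*
$$J_r(t_f)\ge\int_0^{t_f}e_r^{\rm sym}(G_t)^2dt+\|\Sigma\|^2-\int_0^{t_f}\|G_t\|_{H_2}^2dt .\tag{13}$$
*If the system is also LTI, then $e_r^{\rm sym}(G)=e_r(G)$, and for every $t_f$,*
$$t_f\,e_r(G)^2-\mathrm{Tr}(P^2)\le J_r(t_f)\le t_f\,e_r(G)^2 .$$
*In that case $j_r(G)=e_r(G)^2$.*

**Proof.** Fix $\Sigma_r$ and $\eta>0$. In the equations (1) for $P_r$ and $Q_r$, add $\eta I$ to the source terms and to the boundary values. The solutions $P_\eta,Q_\eta$ are positive definite and continuously differentiable. By (2),
$$\nu_\eta:=\frac12\int_0^{t_f}\big(\mathrm{Tr}(C_rP_\eta C_r^T)+\mathrm{Tr}(B_r^TQ_\eta B_r)\big)dt\to\|\Sigma_r\|^2\quad\text{as }\eta\to0.$$
Let $S=Q_\eta^{-1/2}(Q_\eta^{1/2}P_\eta Q_\eta^{1/2})^{1/2}Q_\eta^{-1/2}$, so that $SQ_\eta S=P_\eta$. The continuously differentiable change of state $x_r=S^{1/2}z$ turns both matrices into the same $\Lambda(t)\succ0$. It preserves $h_r$ and $\nu_\eta$. We work in these coordinates, and put
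$$A_s=\tfrac12(A_r+A_r^T),\qquad B_s=\tfrac12(B_r+C_r^T).$$
Adding the two differential equations for $\Lambda$ cancels $\dot\Lambda$ and gives
$$A_s\Lambda+\Lambda A_s+\tfrac12(B_rB_r^T+C_r^TC_r)\prec0 .$$
Also, $B_sB_s^T\preceq\frac12(B_rB_r^T+C_r^TC_r)$. Hence $A_s(t)\prec0$, and $\Lambda(t)$ dominates the Gramian of the frozen symmetric system $G_t^s$ with realization $(A_s(t),B_s(t),B_s(t)^T)$. Therefore
$$\int_0^{t_f}\|G_t^s\|_{H_2}^2dt\le\int_0^{t_f}\mathrm{Tr}(\Lambda B_sB_s^T)\,dt\le\nu_\eta .\tag{14}$$

For the cross term, use the Frobenius inner product. The equation for $X$ gives
$$\mathrm{Tr}(CXC_r^T)+\frac12\frac d{dt}\|X\|_F^2=\langle X,AX+XA_s\rangle+2\langle X,BB_s^T\rangle .$$
The right side is a concave quadratic in $X$. It is largest at the solution $X_s$ of $AX_s+X_sA_s+BB_s^T=0$, where it equals $\mathrm{Tr}(B^TX_sB_s)=\langle G_t,G_t^s\rangle_{H_2}$. Since $X(0)=0$,
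$$\int_0^{t_f}\mathrm{Tr}(CXC_r^T)\,dt\le\int_0^{t_f}\langle G_t,G_t^s\rangle_{H_2}\,dt .\tag{15}$$
Insert (14) and (15) in (2), use $\|G_t-G_t^s\|_{H_2}\ge e_r^{\rm sym}(G_t)$, and let $\eta\to0$. This proves (13).

In the LTI case,
$$t_f\|G\|_{H_2}^2-\|\Sigma\|^2\le\int_0^\infty a\,\|Ce^{Aa}B\|_F^2\,da=\mathrm{Tr}(PQ)=\mathrm{Tr}(P^2).$$
So $t_f\,e_r^{\rm sym}(G)^2-\mathrm{Tr}(P^2)\le J_r(t_f)\le t_f\,e_r(G)^2$. Letting $t_f\to\infty$ gives $e_r^{\rm sym}(G)=e_r(G)$. ∎

### 3.5 Slowly varying systems

A common way to reduce an LTV system is to reduce its frozen LTI systems. To make this precise, divide the horizon into windows of length $\ell$. On each complete window, a *frozen-time ROM* starts from the zero state and uses an LTI ROM of the system frozen at the start of that window. This LTI ROM has order $r$, and its squared $H_2$ error is within $1/\ell$ of the optimum. The output on the last, incomplete window is zero.

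**Theorem 14.** *Let $A(\sigma),B(\sigma),C(\sigma)$ be continuous on $[0,1]$, with every $A(\sigma)$ Hurwitz and with frozen transfer functions $G_\sigma$. Consider the LTV system on $[0,t_f]$ obtained by setting $\sigma=t/t_f$. Put $\mathcal E=\int_0^1e_r(G_\sigma)^2d\sigma$. Then*
$$\frac{\mathcal E}{K_r}\le\lim_{t_f\to\infty}\frac{J_r(t_f)}{t_f}=\int_0^1j_r(G_\sigma)\,d\sigma\le\mathcal E .$$
*The last inequality is an equality if every frozen system is state-space symmetric. As $t_f\to\infty$ and then $\ell\to\infty$, the squared error per unit time of frozen-time ROMs has upper limit at most $\mathcal E$.*

**Proof.** By compactness, there is an $a_0$ with $\|e^{A(\sigma)a_0}\|\le1/4$ for all $\sigma$. For large $t_f$, uniform continuity gives $\|\phi(s+a_0,s)\|\le1/2$. Hence $h(t,s)$ decays exponentially in $t-s$, uniformly in large $t_f$.

Each complete window determines a triangle of pairs $s<t$. The energy of $h$ outside these triangles is $O(t_f/\ell+\ell)$.

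Let $J^{(k)}$ be the optimal squared error on window $k$. We claim that
$$\sum_kJ^{(k)}\le J_r(t_f)\le\sum_kJ^{(k)}+O(t_f/\ell+\ell).\tag{16}$$
The first inequality follows by restricting a ROM to the windows. For the second, write the impulse response of a ROM on window $k$ as $c_k(t)b_k(s)$, with inner dimension $r$. Take continuous cutoffs $\chi_k$ supported in the windows, and set
$$A_r=0,\qquad C_r=\sum_k\eta^k\chi_kc_k,\qquad B_r=\sum_k\eta^{-k}\chi_kb_k.$$
Let $\eta\to0$, and let the cutoffs increase to the indicators of the windows. The impulse response converges in $L_2$ to $c_kb_k$ on triangle $k$ and to zero elsewhere. This proves (16). It also shows that frozen-time ROMs are limits of ROMs with continuous coefficients.

Fix $\ell$ and let $t_f\to\infty$. On each triangle, $h$ differs from the frozen impulse response by $o(1)$, uniformly in $k$. The square root of an optimal squared error is a distance to a fixed set, so it is 1-Lipschitz in the impulse response. Hence
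$$\frac1{t_f}\sum_kJ^{(k)}\to\int_0^1\frac{J_r(\ell;G_\sigma)}{\ell}\,d\sigma,$$
where $J_r(\ell;G_\sigma)$ is the optimum for the frozen system. By (3) and dominated convergence, this integral tends to $\int_0^1j_r(G_\sigma)\,d\sigma$ as $\ell\to\infty$. With (16), this identifies the limit. Theorems 12 and 13 give the comparisons with $\mathcal E$.

The same computation applies to frozen-time ROMs. Their squared error on a window frozen at $\sigma$ is at most $\ell\,e_r(G_\sigma)^2+1+o(1)$, which gives the last statement. ∎

### 3.6 Short horizons

We finally show that the horizon condition in Theorem 12 cannot be dropped. Consider a SISO system with smooth coefficients, and define
$$M_k=\big[\partial_t^i\partial_s^lh(0,0)\big]_{0\le i,l<k}.$$
The LTI part of the next theorem follows the pattern of best local approximation [4]. The LTV part leads to an Appell polynomial on a triangle [7].

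**Theorem 15.** *Suppose that $\det M_r\ne0$, and let $\mu=\det M_{r+1}/\det M_r$. Then*
$$\lim_{t_f\to0}\frac{J_r(t_f)}{t_f^{4r+2}}=\frac{\mu^2\,r!^4}{(2r)!^2\,(4r+2)!}.$$
*If the system is LTI and $\mu\neq0$, then*
$$\lim_{t_f\to0}\frac{J_r^{TI}(t_f)}{J_r(t_f)}=\rho_r:=\frac{(2r)!^2\,(2r+1)!^2}{r!^4\,(4r+1)!}.$$

**Proof.** Write $\varepsilon=t_f$, $\triangle=\{0<y<x<1\}$ and $\mathcal D=\partial_x^r\partial_y^r$. The scaled error of a ROM is
$$w_\varepsilon(x,y)=\varepsilon^{-2r}(h-h_r)(\varepsilon x,\varepsilon y),$$
and $\|\Sigma-\Sigma_r\|^2=\varepsilon^{4r+2}\|w_\varepsilon\|_{L_2(\triangle)}^2$.

*Step 1: every weak limit $w$ of scaled errors, as $\varepsilon\to0$, satisfies $\mathcal Dw=\mu$.* Take test functions $\alpha(x)$ and $\beta(y)$, each of integral one, whose product is supported in $\triangle$. For $0\le i,l\le r$, pair $h_r(\varepsilon x,\varepsilon y)$ with $(-\varepsilon)^{-i-l}\alpha^{(i)}(x)\beta^{(l)}(y)$. The resulting $(r+1)\times(r+1)$ matrix is singular, because $h_r$ is a sum of $r$ products of a function of $t$ and a function of $s$.

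Substitute $h_r=h-\varepsilon^{2r}w_\varepsilon$. The matrix converges to $M_{r+1}$ with $\langle\mathcal Dw,\alpha\beta\rangle$ subtracted from its last diagonal entry. This limit is singular, so $\langle\mathcal Dw,\alpha\beta\rangle=\mu$. Thus $\mathcal Dw=\mu$ as a distribution on $\triangle$.

*Step 2: every polynomial $w$ with $\mathcal Dw=\mu$ is a uniform limit of scaled errors.* Define the row $c(t)=[\partial_s^lh(t,0)]_{l<r}$ and the column $b(s)=[\partial_t^ih(0,s)]_{i<r}$. The function $h-cM_r^{-1}b$ vanishes to order $r$ on both axes. Its derivative $\partial_t^r\partial_s^r$ at the origin is the Schur complement $\mu$. So it equals $t^rs^r(\mu/r!^2+O(\varepsilon))$ on $[0,\varepsilon]^2$.

Since $\mathcal Dw=\mu$, there are polynomials $f_i,g_l$ with
$$\frac{\mu x^ry^r}{r!^2}-w=\sum_{i<r}\frac{x^i}{i!}f_i(y)+\sum_{l<r}g_l(x)\frac{y^l}{l!}.$$
Put $\delta b_i(s)=\varepsilon^{2r-i}f_i(s/\varepsilon)$ and $\delta c_l(t)=\varepsilon^{2r-l}g_l(t/\varepsilon)$. Take
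$$A_r=0,\qquad B_r=b+\delta b,\qquad C_r=(c+\delta c)M_r^{-1}.$$
We have $(cM_r^{-1})_i=t^i/i!+O(t^r)$ and $(M_r^{-1}b)_l=s^l/l!+O(s^r)$. Also, $\delta b$ and $\delta c$ are $O(\varepsilon^{r+1})$. Therefore $w_\varepsilon=w+O(\varepsilon)$.

*Step 3: the least norm.* Let $\psi=y^r(1-x)^r(x-y)^{2r}$ on $\triangle$. Then $w_0=\mathcal D\psi$ is a polynomial of degree $2r$, and
$$\mathcal Dw_0=(2r)!^2\binom{2r}r,\qquad\int_\triangle\psi=\frac{r!^2\,(2r)!}{(4r+2)!}.$$
Extend $\psi$ by zero. Applying $\mathcal D$ creates no boundary terms, since no factor is differentiated more often than its exponent. Shrinking the support towards an interior point and mollifying, we obtain
$$\langle w,w_0\rangle=\mu\int_\triangle\psi$$
for every $w\in L_2(\triangle)$ with $\mathcal Dw=\mu$.

The solution of least norm is therefore the polynomial $\mu w_0/\mathcal Dw_0$. Its squared norm is $\mu^2\int_\triangle\psi\,/\,\mathcal Dw_0$. Step 2 gives this value as an upper bound for the limit. Step 1 and weak lower semicontinuity give it as a lower bound.

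*Step 4: constant coefficients.* For an LTI system and LTI ROMs, the scaled errors and their weak limits have the form $v(x-y)$. Their squared norm is $\int_0^1(1-z)v(z)^2dz$. By Step 1, a limit $v$ is a polynomial of degree $2r$ with $v^{(2r)}=(-1)^r\mu$.

Every such $v$ occurs. Let $m_k=CA^kB$. The Hankel matrix $[m_{i+l}]_{i,l<r}$ is invertible. Hence any $2r$ numbers close to $m_0,\dots,m_{2r-1}$ are the first Markov parameters of a companion-form model of order $r$, which depends continuously on them. Choose the numbers $m_k-\varepsilon^{2r-k}v^{(k)}(0)$. The next Markov parameter of the model tends to $m_{2r}-(-1)^r\mu$, and Taylor's formula gives $w_\varepsilon\to v(x-y)$ uniformly.

Among monic polynomials $q$ of degree $k$, the integral $\int_0^1(1-z)q^2dz$ is minimized by a Jacobi polynomial. The minimum is $k!^2(k+1)!^2/((2k+1)!\,(2k+2)!)$. With $k=2r$,
$$\lim_{t_f\to0}\frac{J_r^{TI}(t_f)}{t_f^{4r+2}}=\frac{\mu^2\,(2r+1)!^2}{(4r+1)!\,(4r+2)!}.$$
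Dividing the two limits gives $\rho_r$. ∎

**Remark 16.** We have $\rho_1=6/5$ and $\rho_2=10/7$. Stirling's formula gives $\rho_r\sim\sqrt{2r/\pi}$. The hypotheses hold for the impulse response $\sum_{k=1}^{r+1}e^{-k(t-s)}$, whose Hankel matrices of sizes $r$ and $r+1$ are positive definite. So no bound on $J_r^{TI}/J_r$ that is independent of $r$ can hold on all horizons, even for stable state-space symmetric systems.

## 4 Examples

Both examples are computed in closed form.

### 4.1 Example 1

This example shows that time variation can help on long horizons. Consider the oscillator
$$h(t,s)=e^{-(t-s)}\cos\omega(t-s),\qquad G(s)=\frac{s+1}{(s+1)^2+\omega^2},$$
with $r=1$ and $\omega>0$. Here $\|G\|_{H_2}^2\ge1/4$. The best LTI model with pole $-p$ removes the energy $2pG(p)^2\le1/\omega$. Hence $e_1(G)^2\ge1/4-1/\omega$.

Now take $A_r=-1$ and $B_r(t)=C_r(t)=\cos\omega t$. The error kernel is $e^{-(t-s)}\sin\omega t\,\sin\omega s$. Averaging its square gives
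$$j_1(G)\le\frac18+\frac1{16(1+\omega^2)} .$$
Since $K_1=2$, Theorem 12 shows that $e_1(G)^2/j_1(G)\to2$ as $\omega\to\infty$. For first-order ROMs, the worst-case long-horizon ratio of squared errors is therefore exactly two.

### 4.2 Example 2

The first example of [6] is the LTV system
$$A(t)=\begin{bmatrix}t&2e^{-t}\\1&te^{-t}\end{bmatrix},\qquad B=C^T=\begin{bmatrix}1\\1\end{bmatrix}.$$
At the origin, $h=2$, $\partial_th=3$, $\partial_sh=-3$ and $\partial_t\partial_sh=-4$. For $r=1$ this gives $\mu=1/2$. By Theorem 15, the globally optimal squared error satisfies
$$J_1(t_f)=\frac{t_f^6}{11520}\,(1+o(1))\qquad\text{as }t_f\to0 .$$
Step 2 of the proof gives an explicit ROM with this leading-order error.

## 5 Conclusion

For a stable LTI system, on horizons of at least $4t_{1/2}$, time-varying ROMs improve the optimal finite horizon $H_2$ error by at most an absolute factor at the same order. For state-space symmetric systems they give no improvement in the long-horizon limit. In the limit of slow variation, the same conclusions hold for frozen-time reduction of LTV systems with stable frozen dynamics. On vanishing horizons, the gain for generic SISO LTI systems has been computed exactly, and it is unbounded in $r$.

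The supremum of the long-horizon ratio $e_r(G)^2/j_r(G)$, over all orders and all stable systems of degree greater than $r$, lies between $2$ and $1150^2$. Its exact value remains open.
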